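\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Ngen}{N_{\rm gen}}
\newcommand{\Nov}{N_{\rm ov}}

\title{Adversarial Low-Rank Bandits via Auditing Entry-Wise Errors}
\author{Claude}
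\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits with $m$ contexts and $n$ arms whose reward matrix may change arbitrarily in every round, as long as its columns stay in a fixed but unknown subspace of dimension $r$. The matrices are chosen by an oblivious adversary, and the contexts are i.i.d.\ with an unknown distribution. We prove that the minimax regret over $T$ rounds is at most $r^{5/2}\sqrt{(m+n)T}$ up to logarithmic factors, which is optimal in $m$, $n$ and $T$. No incoherence, conditioning or bound on the variation of the matrices is needed. A rate of this form was posed as an open problem for a single fixed matrix, where the best previous guarantee, $r^{5/4}(m+n)^{3/4}\sqrt T$, requires an incoherent and well-conditioned matrix. Our proof does not recover the subspace. It estimates the cumulative rewards on average, and learns from a few secretly chosen arms to flag a small set of entries containing nearly all the large errors. The result is statistical: the algorithm is obtained by minimax duality and is not claimed to be efficient.
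\end{abstract}

\section{Introduction}

A contextual bandit with $m$ contexts, $n$ arms and no structure has minimax regret of order $\sqrt{mnT}$. In recommendation, both $m$ and $n$ are large, but preferences are often explained by a few latent factors. One then hopes to replace $mn$ by $m+n$. Lee et al.~\cite{lee} asked whether regret $\widetilde O(\sqrt{\mathrm{poly}(r)(m+n)T})$ is achievable for a fixed reward matrix of rank $r$. Jedra, R\'eveillard, Stojanovic and Proutiere~\cite{jedra} obtained $\widetilde O(r^{5/4}(m+n)^{3/4}\sqrt T)$ for homogeneous instances, and raised the question again.

Both works assume that rewards are stationary. When the latent features of the contexts are known, this assumption is unnecessary: Neu and Olkhovskaya~\cite{neu} allow the parameters of every arm to change without restriction. We ask whether one can dispense with stationarity and with knowledge of the features at the same time. In our model, the mean reward of arm $j$ in context $i$ and round $t$ is $\ip{u_i}{v_{t,j}}$, where all these vectors of $\RR^r$ are arbitrary and unknown. We make three contributions.

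{\it (a) Locating large errors.} Least squares estimates most entries of a low-rank matrix well. However, the best policy uses only one entry per row, and these may be exactly the badly estimated ones. Incoherence rules this out by spreading the error evenly. We allow the error to concentrate, and show that its location can be learned. Suppose each context has about $d$ plausible arms. We construct a predictor that flags a small fraction of the plausible entries, and that has to be corrected on only about $(m+n)/d$ columns. Inspecting a column means measuring about $d$ entries, so $d$ cancels.

{\it (b) Regret minimization.} We prove that regret $\widetilde O(r^{5/2}\sqrt{(m+n)T})$ is achievable against any oblivious adversary (Theorem~\ref{thm:main}). Constant sequences of matrices are a special case, so this answers the question of \cite{lee,jedra}. An entry-wise misspecification $\zeta$ adds only $\widetilde O(r^{5/2}\zeta T)$. To our knowledge, no bound below the unstructured rate was known for adversarial rewards, even when the contexts form a constant number of hidden clusters.

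{\it (c) Lower bounds.} The dependence on $m,n,T$ is optimal up to logarithms. Moreover, the regret returns to $\sqrt{mnT}$, already at rank one, if we drop either the common subspace or the randomness of the contexts (Proposition~\ref{prop:lower}).

\paragraph{Notation.} Contexts index rows and arms index columns. For matrices, $\ip{P}{P'}=\sum_{i,j}P(i,j)P'(i,j)$, and products and functions are taken entry-wise. The map $\clip_x$ projects onto $[-x,x]$. Logarithms are natural unless a base is shown, and $\MI$ denotes mutual information. The symbol $\lesssim$ hides a universal constant, and $\widetilde O$ also hides powers of $\log T$.

\section{Related Work}

We review the closest results, and then the origins of the tools we use.

\paragraph{Stationary low-rank bandits.} When the matrix has only $r$ distinct rows, Lee et al.~\cite{lee} obtain regret $\widetilde O(\sqrt{r^3(m+n)T})$, and Lu and Zhang~\cite{lu} improve this to $\widetilde O(\sqrt{r(m+n)T})$. Pal et al.~\cite{pal} study such clusters under incoherence. For a general matrix of rank $r$, the bound of \cite{lee} grows as $T^{(3r+1)/(3r+2)}$. Jedra et al.~\cite{jedra} recover the singular subspaces in the two-to-infinity norm, and then solve a misspecified linear bandit. Their algorithm is efficient and has a smaller power of $r$ than ours. Its regret depends polynomially on the incoherence and the condition number. All these methods rely on returning to an entry and measuring the same value again, which our model does not permit.

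\paragraph{Adversarial contextual bandits.} With known features and a known context distribution, regret $\widetilde O(\sqrt{rnT})$ is achievable \cite{neu}. For a policy class $\Pi$, regret $\widetilde O(\sqrt{nT\log|\Pi|})$ is achievable \cite{auer}, also by an oracle-efficient algorithm when i.i.d.\ contexts can be sampled \cite{bani}. This does not help here. By placing the vectors on a circle, one sees that every map $[m]\to[n]$ is optimal for some matrix of rank two, so $\log|\Pi|=m\log n$. Hazan et al.~\cite{hazan} treat adversarial losses in an unknown subspace, but with full feedback and without contexts.

\paragraph{Tools.} Bounding adversarial regret through minimax duality and a Bayesian analysis follows \cite{bubeck,ls,rvr16}. Measuring entries at several accuracies appears in \cite{lee}. Our predictor combines the weighted majority algorithm with branching experts \cite{lw,al} and the determinant argument behind the eluder dimension of linear functions \cite{abbasi,rvr13}. Describing a superset of an unknown set through a few vertices is the idea of graph containers \cite{kw}. Showing that a sample remains representative when little information about it is released comes from adaptive data analysis \cite{dwork,rz}.

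\section{Model and Learning Objective}

Before the interaction, the environment fixes a distribution $\rho$ on $[m]$ and matrices $M_1,\dots,M_T\in[-1,1]^{m\times n}$. For every $(t,i,j)$, it also fixes a $1$-subgaussian reward distribution with mean $M_t(i,j)$. In round $t$, the learner observes a context $i_t\sim\rho$, drawn independently of the past. It pulls an arm $j_t$ and receives a fresh sample $y_t$ from the distribution indexed by $(t,i_t,j_t)$.

\begin{definition}[Low-rank instance]
An instance has \emph{rank $r$ and misspecification $\zeta$} if there are vectors $u_i,v_{t,j}\in\RR^r$ such that $|M_t(i,j)-\ip{u_i}{v_{t,j}}|\le\zeta$ for all $t,i,j$.
\end{definition}

The learner knows only $m,n,r,T$ and $\zeta$. Its regret is
\[
R(T)=\max_{a\in[n]^m}\ \EE\sum_{t=1}^T\big(M_t(i_t,a_{i_t})-M_t(i_t,j_t)\big).
\]
If $\zeta=0$ and $M_t$ does not depend on $t$, this is the regret studied in \cite{lee,jedra}.

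\section{Reduction to a Bayesian Problem}\label{sec:reduction}

\subsection{Normalization}

Let $T\ge4$ be a power of two, and let $n,r\le N\le T$. We call a rank-$r$ instance \emph{normalized} if it has at most $4N$ contexts, each of probability at most $1/N$, rewards in $\{-1,1\}$, and misspecification at most $\sqrt{N/T}$.

For each \emph{level} $k\in\{0,\dots,\log_2T\}$, we cut $[T]$ into consecutive \emph{windows} of length $2^k$. For a window $I$, let
\[
X_t(i,j)=\rho_iM_t(i,j),\qquad Y_I=\sum_{t\in I}X_t,\qquad w=|I|/N,
\]
so that $|Y_I(i,j)|\le w$. Let $\cV=(T^{-4}\mathbb Z\cap[-2T,2T])^r$.

A \emph{prior} is a finitely supported distribution of $\omega=(\text{normalized instance},\text{policy }a)$. The \emph{Bayesian regret} is the expected regret against $a$ when $\omega$ is drawn from the prior.

\begin{lemma}[Reduction]\label{lem:reduction}
(i) In every normalized instance, there are $u_i,v_{I,j}\in\cV$ such that, for all $I,i,j$,
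\begin{equation}\label{eq:grid}
|Y_I(i,j)-\ip{u_i}{v_{I,j}}|\le2\sqrt w .
\end{equation}
(ii) Suppose that for every prior, some algorithm has Bayesian regret $\lesssim r^{5/2}\sqrt{NT}\log^{10}T$. Then Theorem~\ref{thm:main} holds.
\end{lemma}

The proof is in Appendix~\ref{app:reduction}. From now on we fix a prior, and set
\begin{equation}\label{eq:parameters}
L=\lceil C_0\log T\rceil,\qquad \lambda=L^3\sqrt{r^3T/N},\qquad \Lambda=10rL\lambda,\qquad \Gamma=L^3\Lambda .
\end{equation}
Here $C_0$ is a sufficiently large universal constant. In bounds written in terms of $L$, the hidden constants do not depend on $C_0$.

\subsection{Regret Decomposition}

Our algorithm computes its posterior from only part of its data. It keeps a \emph{record}, and we say that it \emph{publishes} an item when it adds the item to the record. Let $\cF_t$ be generated by the record before round $t$. Define
\[
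A(i,j)=\one\{a_i=j\}+\frac1{nT},\qquad p_t=\EE[A\mid\cF_t].
\]
The \emph{greedy arm} $\hat\jmath_t(i)$ maximizes $\EE[X_t(i,j)\mid\cF_t]$ over $j$. The true and posterior gaps are
\[
\Delta_t(i,j)=X_t(i,\hat\jmath_t(i))-X_t(i,j),\qquad g_t=\EE[\Delta_t\mid\cF_t]\ge0 .
\]
Consider the three quantities
\[
\cE=\sum_t\EE\ip{A-p_t}{X_t},\quad \cG=\sum_t\EE\ip{p_t}{g_t},\quad
\cC=\sum_t\EE\big[M_t(i_t,\hat\jmath_t(i_t))-M_t(i_t,j_t)\big].
\]
The regret of the greedy arms against $a$ is at most $2-\sum_t\EE\ip{A}{\Delta_t}$. The rows of $A-p_t$ sum to zero, so $-\EE\ip A{\Delta_t}=\EE\ip{A-p_t}{X_t}-\EE\ip{p_t}{g_t}$. Hence
\begin{equation}\label{eq:decomposition}
\text{Bayesian regret}\le2+\cE+\cC-\cG .
\end{equation}
We never bound $\cG$. Instead, the negative term $-\cG$ pays for parts of $\cE$ and of the exploration cost $\cC$.

\section{Flagging Large Errors}\label{sec:flag}

In this section, we isolate the geometric part of the argument as a deterministic game. The vectors $u_i\in\cV$ are fixed and unknown.

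A \emph{query} $(R,\hat y,h)$ consists of a set $R$ of rows, a vector $\hat y\in[-T,T]^R$ and a number $h\ge0$. One should think of $\hat y$ as an estimate of part of a column, accurate outside at most $h$ rows. A \emph{predictor} answers with a set $F\subseteq R$ of \emph{flagged} rows. Answering does not change its state. The state changes only through a \emph{correction}, which consists of a query, a row $i\in R\setminus F$, and a vector $y\in\RR^R$.

\begin{definition}[Valid correction]\label{def:valid}
A correction is \emph{valid} if some $v\in\cV$ satisfies:
\begin{itemize}
\item[(V1)] $|\ip{u_{i'}}v-\hat y_{i'}|>4\lambda$ for at most $h$ rows $i'\in R$;
\item[(V2)] $|\ip{u_{i'}}v-y_{i'}|\le2\lambda$ for all $i'\in R$;
\item[(V3)] $|\ip{u_i}v-\hat y_i|>8rL\lambda$.
\end{itemize}
\end{definition}

\begin{theorem}[Flagging with few corrections]\label{thm:flag}
For every $b>0$, there is a deterministic predictor whose answers always satisfy $|F|\le2rL(h+b)$, and for which every sequence of valid corrections has length at most $r^2L^2N/b$.
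\end{theorem}

The proof is in Appendix~\ref{app:flag}. The vector $v$ may be different in every correction, which is why arms can change freely over time. We will take $b$ to be a small multiple of $d$ for queries with at most $d$ rows.

\section{A Bayesian Algorithm with Audits}\label{sec:algorithm}

We now describe the algorithm for the fixed prior, and state its guarantees.

\subsection{Spells and Chunks}

For each entry $(i,j)$, we partition the times $1,\dots,T+1$ into intervals called \emph{spells}. The \emph{degree} of a spell starting at time $s$ is the power of two $d$ with $8/d\le p_s(i,j)<16/d$. Thus $4\le d<16nT$. The next spell starts at the first $t>s$ such that
\[
p_t(i,j)\notin[p_s(i,j)/2,\,2p_s(i,j)]\qquad\text{or}\qquad\sum_{s\le t'<t}g_{t'}(i,j)\ge\Gamma .
\]
During the spell, we set $q_t(i,j)=1/d$. It follows that
\begin{equation}\label{eq:pq}
4q_t\le p_t\le32q_t,\qquad\sum_jq_t(i,j)\le1/2,
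\end{equation}
and that the posterior gaps within one spell sum to at most $2\Gamma$.

For each arm $j$ and degree $d$, list the spells of degree $d$ in column $j$ by starting time, breaking ties by row. Cut this list into consecutive groups of $d$ spells, called \emph{chunks}; the last group may be incomplete. A chunk exists from the start of its first spell. Let $n_d$ be the expected number of chunks of degree $d$, and let $\cS$ be the expected sum of $1/d$ over all spells.

\begin{lemma}[Few spells]\label{lem:spells}
We have $\cS\le2NL+\cG/\Gamma$ and $\sum_dn_d\le NL+\cS$. The expected sum of $A(i,j)$ over all spells of all entries $(i,j)$ is at most $16\cS$.
\end{lemma}

A spell \emph{spans} a window $I$ if it contains $I$. Let $E_I$ be the set of entries having such a spell, and let $q_I$ be their constant value of $q_t$ on $I$. Write $\|P\|_I^2=\sum_{(i,j)\in E_I}q_I(i,j)P(i,j)^2$. For a chunk $\kappa$, let $R_{\kappa,I}$ be the set of rows with a spell in $\kappa$ that spans $I$.

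\subsection{Collecting Data}

Each round is assigned independently to at most one \emph{track}, and to each track with probability $\gamma=L^{-2}$. We call this assignment the \emph{schedule}. In unassigned rounds, the learner pulls the greedy arm.

Every level has a \emph{fitting track}. A level is \emph{audited} if $w\ge\lambda$. An audited level also has a \emph{census track} and, for each degree, a \emph{private track} and a \emph{release track}. There are fewer than $L^2$ tracks in total.

\paragraph{Fitting.} In a round of a fitting track, draw $J_t=j$ with probability $q_t(i_t,j)$, and $J_t=\bot$ with the remaining probability. Pull $J_t$, or the greedy arm if $J_t=\bot$. The data $(t,i_t,J_t,y_t)$ are published when the current window $I$ of that level ends. For $(i,j)\in E_I$, let $Z(i,j)$ be the sum of these rewards with $(i_t,J_t)=(i,j)$, divided by $\gamma q_I(i,j)$. Let $\widehat Y_I$ minimize $\|Z-P\|_I$ over all matrices $P(i,j)=\clip_w\ip{u'_i}{v'_j}$ with $u'_i,v'_j\in\cV$. The error is $e_I=Y_I-\widehat Y_I$.

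\begin{lemma}[Average error]\label{lem:fit}
Summing over the windows of any level, $\sum_I\EE\|e_I\|_I^2\lesssim\lambda^2N/(rL)$.
\end{lemma}

\paragraph{Slots and readings.} At an audited level $k$, put $K_0=r^3T/2^k$ and $K=L^2K_0$. In each of the census, private and release tracks, every row has $K$ \emph{slots}. At the start of a window $I$, each slot receives an arm or stays empty. An entry is \emph{open} at time $t\in I$ if the spell it had in the first round of $I$ is still running.

In a round of such a track, the learner picks a uniform slot of row $i_t$. If the slot holds an arm whose entry is open, that arm is pulled. Otherwise, the greedy arm is pulled and its reward is discarded. For a slot holding an entry of $E_I$, the \emph{reading} is $K/\gamma$ times the sum of its rewards over $I$. Its \emph{discrepancy} is the distance from the reading to that entry of $\widehat Y_I$.

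\paragraph{Census.} Each census slot of row $i$ independently receives arm $j$ with probability $q_t(i,j)$, where $t$ is the first round of $I$. For a chunk $\kappa$ of degree $d$ in column $j$, let $c_{\kappa,I}$ count the census slots that hold $j$ in a row of $R_{\kappa,I}$ and have discrepancy above $2\lambda$. These counts are published at the end of $I$. The \emph{query of $\kappa$} is
\[
\big(R_{\kappa,I},\ \widehat Y_I(\cdot,j),\ h_{\kappa,I}\big),\qquad h_{\kappa,I}=\frac{2d}{K}(c_{\kappa,I}+L).
\]

\subsection{Auditing}

To correct a predictor, we must measure a whole chunk during a window in which it has an unflagged error. The chunk has to be chosen before the window starts. Uniform choice is not enough, since a few arms may be optimal in many contexts. We therefore watch many chunks lightly, and measure in full those that fail repeatedly. We keep the watched chunks out of the record, so that they remain a representative sample.

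Each pair of an audited level $k$ and a degree $d$ has its own \emph{auditor}. It runs one predictor from Theorem~\ref{thm:flag} for the whole horizon, with $b=r^2d/K_0$.

A \emph{generation} for a chunk consists of $2^lK_0$ \emph{monitors} of each \emph{grade} $l=0,\dots,l_*$, where $l_*=\log_2(4T^2)$. Each monitor is independently switched on with probability $1/d$; the others do nothing. For each window, a monitor has a fresh \emph{sample} containing each row independently with probability $2^{-l}$.

A monitor that is on has a counter, initially zero. It is \emph{watching}, with weight $2^{-l}$, while the counter is below $l$. It is \emph{scanning}, with weight $1$, once the counter equals $l$. The change from watching to scanning is a \emph{promotion}. Let $x_l=(8rL+1+2l)\lambda$, and note that $x_l\le\Lambda$ for $l\le l_*+1$.

\medskip\noindent\textbf{Algorithm 1: the auditor $(k,d)$ in a window $I$.}

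\noindent\emph{At the start of $I$:}
\begin{enumerate}
\item Start a new generation for each existing chunk of degree $d$ that has none.
\item For each row $i$ in turn, consider the chunks of degree $d$ in which $i$ has a running spell. If their monitors have total weight above $K/8$, \emph{announce} the overload $(I,i)$ and terminate their generations. The generations that remain after this step \emph{serve} $I$.
\item Give each scanning monitor one private slot and one release slot for every running spell of its chunk. Then give each watching monitor one private slot for every such spell whose row is in its sample, as long as slots remain.
\end{enumerate}
\emph{At the end of $I$, after fitting and census:}
\begin{enumerate}\setcounter{enumi}{3}
\item Repeat the following while possible. Find a scanning monitor, on a chunk $\kappa$, with private discrepancy above $x_0+\lambda$ in a row $i$ that the current answer to the query of $\kappa$ does not flag. \emph{Announce} $(I,\kappa,i)$ and publish the monitor's release readings, indexed by row. Submit the query, $i$ and these readings as a correction. Remove the monitor.
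\item If a generation of $\kappa$ serves $I$, let $F_{\kappa,I}$ be the current answer to its query. Otherwise, let $F_{\kappa,I}=R_{\kappa,I}$. These are the final flags.
\item Increase by one the counter of each watching monitor of grade $l$ that has private discrepancy above $x_l+\lambda$ in some row outside $F_{\kappa,I}$.
\end{enumerate}

Announcements are published at the end of the round in which they are made. Nothing else is published beyond what is stated above. The final flags are a function of the record.

For a window $I$ with last round $t$, let $\chi_I(i,j)$ indicate that one spell of $(i,j)$ contains $I\cup\{t+1\}$.

\begin{theorem}[Audit guarantees]\label{thm:audit}
(i) Summing over the windows of any level,
\[
\sum_I\EE\ip{A}{\chi_I\one\{|e_I|>\Lambda\}}\lesssim L\cS+L^5N .
\]
(ii) The exploration cost satisfies $\cC-\cG/4\lesssim\Gamma(\cS/L^2+LN)$.
\end{theorem}

Part (i) takes the place of an entry-wise error bound. It controls large errors on the entries of the unknown policy $a$, however these are correlated with the rewards. The two lemmas are proved in Appendix~\ref{app:basic}, and the theorem in Appendix~\ref{app:audit}.

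\section{Regret Minimization}\label{sec:regret}

\subsection{Upper Bound}

\begin{theorem}\label{thm:main}
For all $m,n,r\ge1$, $T\ge2$ and $\zeta\ge0$, there is an algorithm whose regret on every instance with rank $r$ and misspecification $\zeta$ satisfies
\[
R(T)\lesssim r^{5/2}\Big(\sqrt{(m+n)T}+\zeta T\Big)\log^{11}T .
\]
\end{theorem}

The last ingredient turns the count of large errors into a bound on $\cE$. It follows by telescoping over the levels (Appendix~\ref{app:regret}).

\begin{proposition}\label{prop:telescope}
The algorithm of Section~\ref{sec:algorithm} satisfies $\cE\lesssim\Lambda(L^2\cS+L^6N)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Proposition~\ref{prop:telescope} and Theorem~\ref{thm:audit}(ii) into \eqref{eq:decomposition}. Since $\Gamma=L^3\Lambda$, the Bayesian regret is at most
\[
C\Lambda L^6N+C\Gamma\cS/L-3\cG/4
\]
for a universal constant $C$. By Lemma~\ref{lem:spells}, $C\Gamma\cS/L\le2C\Gamma N+C\cG/L$. As $\cG\ge0$ and $C_0$ is large, the terms in $\cG$ can be dropped. What remains is $\lesssim\Lambda L^6N=10r^{5/2}L^{10}\sqrt{NT}$. Lemma~\ref{lem:reduction}(ii) concludes the proof.
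\end{proof}

\subsection{Lower Bounds}

The next statement follows from the classical construction of \cite{auer}. It shows that the rate is right, and that neither structural assumption can simply be removed.

\begin{proposition}\label{prop:lower}
Let $n\ge2$, and fix any algorithm.
\begin{itemize}
\item[(i)] If $T\ge2(m+n)$, its regret is at least $\sqrt{(m+n)T}/64$ on some stationary instance of rank at most two.
\item[(ii)] If $T\ge mn$, its regret is at least $\sqrt{mnT}/32$ for uniform contexts and some sequence of matrices that each have rank one.
\item[(iii)] If $T\ge mn$ is a multiple of $m$, the same bound holds for some deterministic sequence of contexts and some matrices with a common one-dimensional column space.
\end{itemize}
\end{proposition}

\section{Conclusion}

For fixed rank, the minimax regret of contextual low-rank bandits is $\sqrt{(m+n)T}$ up to logarithms. This needs neither stationary rewards nor a recoverable subspace. It suffices that the contexts are random and that their latent features stay fixed.

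Our analysis does not settle the dependence on $r$, and it does not cover adversaries that react to the learner's actions. It also gives no polynomial-time algorithm: the predictor keeps exponentially many experts, and the final algorithm comes from a minimax theorem. Whether this rate can be reached efficiently remains open.

\appendix

\section{Proofs of Results from Section~\ref{sec:reduction}}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
(i) The matrix $Y_I^0(i,j)=\ip{\rho_iu_i}{\sum_{t\in I}v_{t,j}}$ differs from $Y_I$ by at most $w\sqrt{N/T}\le\min(w,\sqrt w)$ in each entry. Among the vectors $\rho_iu_i$, choose a basis of their span of maximal volume. By Cramer's rule, every $\rho_iu_i$ has coordinates in $[-1,1]$ in this basis. The dual coordinates of $\sum_{t\in I}v_{t,j}$ are entries of $Y_I^0$, so they lie in $[-2T,2T]$. Pad these coordinate vectors with zeros to dimension $r$, and round them towards zero to $\cV$. This changes each inner product by at most $r(2T+1)T^{-4}\le T^{-1/2}\le\sqrt w$.

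(ii) For normalized instances, there are finitely many deterministic algorithms. Given finitely many values of $\omega$, von Neumann's minimax theorem provides a mixture of algorithms that meets the assumed bound on each of them. For each $\omega$, the mixtures meeting the bound form a closed subset of a simplex. By compactness, one mixture meets it for all $\omega$.

Now take a general instance, and put $N=m+n$. We may assume $r\le m$. We may also assume $T\ge4N$ and $\zeta\le1/4$, since $R(T)\le2T$.

\emph{Rewards.} Let $B=1+2\sqrt{\log T}$. Replace $y_t$ by a random sign with mean $\clip_B(y_t)/B$. By the subgaussian tail bound, the new means are within $1/T$ of $M_t/B$. The new misspecification is thus at most $\zeta'=\zeta+1/T$, and the original regret is at most $B$ times the new regret plus $2B$.

\emph{Contexts.} Spend $\lceil4N\log T\rceil$ rounds computing empirical frequencies $\hat\rho$. This costs $\lesssim\sqrt{NT}\log T$. By Chernoff's bound, with probability at least $1-1/T$ we have $\rho_i\le2\hat\rho_i+1/N$ for all $i$. Split context $i$ into $\lceil2N\hat\rho_i\rceil+1$ copies, and pick a uniform copy at each later visit. There are at most $4N$ copies, each of probability at most $1/N$ on this event. Duplicating rows preserves the rank.

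\emph{Horizon.} Let $T'$ be the largest power of two not exceeding $\min(T,N/\zeta'^2)$, so that $T'\ge2N$. Restart the mixture every $T'$ rounds, padding the last block with zero matrices. Each block is a normalized instance, and there are at most $2T/T'$ blocks. Finally, $(T/T')\sqrt{NT'}\lesssim\sqrt{NT}+\zeta T$.
\end{proof}

\section{Proofs of Results from Section~\ref{sec:flag}}\label{app:flag}

Write $D=rL$ in this appendix.

\begin{lemma}\label{lem:triangular}
There are no vectors $x_1,z_1,\dots,x_D,z_D\in\RR^{r+1}$ of norm at most $T^3$ such that $|\ip{x_{s'}}{z_s}|\le1$ for all $s'<s$ and $|\ip{x_s}{z_s}|>\sqrt D$ for all $s$.
\end{lemma}

\begin{proof}
Let $V_s=T^{-6}\mathrm{Id}+\sum_{s'<s}x_{s'}x_{s'}^\top$. Then $z_s^\top V_sz_s\le D$, so the Cauchy--Schwarz inequality gives $x_s^\top V_s^{-1}x_s>1$. Hence $\det V_{s+1}>2\det V_s$. This implies $2^{rL}\le(1+rLT^{12})^{r+1}$, which is false for large $C_0$.
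\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flag}]
\emph{Step 1: Experts.} An \emph{expert} is a family of sets $\cU_i\subseteq\cV$, one per row. Given a query $(R,\hat y,h)$, define
\[
\mathrm{err}_i(v)=\max_{u\in\cU_i}|\ip uv-\hat y_i|,
\]
with value zero if $\cU_i$ is empty. A row $i\in R$ is \emph{exceptional} for $v$ if $\mathrm{err}_i(v)>8\sqrt D\lambda$. A vector $v\in\cV$ is a \emph{candidate} if it has at most $h+b$ exceptional rows. The expert flags $i$ if $\mathrm{err}_i(v)>8D\lambda$ for some candidate $v$.

An expert flags at most $D(h+b)$ rows. Otherwise, for $s=1,\dots,D$, we could choose a flagged row $i_s$ that is not exceptional for any of $v_1,\dots,v_{s-1}$, together with a candidate $v_s$ and a vector $u'_s\in\cU_{i_s}$ witnessing the flag. Then $x_s=(v_s,1)$ and $z_s=(u'_s,-\hat y_{i_s})/(8\sqrt D\lambda)$ would contradict Lemma~\ref{lem:triangular}.

\emph{Step 2: The predictor.} Start with one expert, of weight one, with $\cU_i=\cV$ for all $i$. Flag a row if the experts flagging it hold more than half of the total weight. By Step 1, $|F|\le2D(h+b)$.

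On a correction at row $i$, replace each expert that did not flag $i$ by one child for every $v\in\cV$. Each child receives a fraction $1/(2|\cV|)$ of its parent's weight. For all $i'\in R$, the child replaces $\cU_{i'}$ by
\[
\{u\in\cU_{i'}:|\ip uv-y_{i'}|\le2\lambda\}.
\]
The replaced experts held at least half of the weight. So each correction multiplies the total weight by at most $3/4$.

\emph{Step 3: Counting corrections.} Given a sequence of valid corrections, follow the line of experts that always takes the child indexed by the vector $v$ of Definition~\ref{def:valid}. By (V2), these experts satisfy $u_{i'}\in\cU_{i'}$ for all $i'$.

Suppose such an expert is replaced. It did not flag $i$, so by (V3) the vector $v$ was not a candidate. By (V1), more than $b$ rows $i'$ are exceptional for $v$ and satisfy $|\ip{u_{i'}}v-\hat y_{i'}|\le4\lambda$. Each of them has a vector $u'\in\cU_{i'}$ with $|\ip{u'-u_{i'}}v|>4\sqrt D\lambda$. Charge these rows. After the update, every $u\in\cU_{i'}$ satisfies $|\ip{u-u_{i'}}v|\le4\lambda$. Lemma~\ref{lem:triangular}, applied to the successive pairs $v$ and $(u'-u_{i'})/(4\lambda)$, shows that each row is charged fewer than $D$ times.

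The line therefore has at most $4ND/b$ replacements. After $s$ corrections, comparing weights gives $(2|\cV|)^{-4ND/b}\le(3/4)^s$. For large $C_0$ we have $4\log(2|\cV|)\le rL\log(4/3)$, and so $s\le r^2L^2N/b$.
\end{proof}

\section{Proofs of Results from Section~\ref{sec:algorithm}: Spells and Estimates}\label{app:basic}

\subsection{Conventions}

We realize the process from $\omega$ and the following ingredients, which are independent given $\omega$: the schedule; the randomness used to fill the census slots; the switches and samples of all monitors; and one \emph{draw} per round. A draw consists of the context, the potential rewards of all arms, and the randomness used in that round to pick $J_t$ or a slot. We repeatedly use the following fact.

\begin{quote}
$(\ast)$ Let $I$ be a window of level $k$, and let $t\in I$. The record before round $t$ does not depend on the draws made during $I$ in the tracks of level $k$. Nor does it depend on the census slots or the monitor samples for $I$.
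\end{quote}

Indeed, nothing derived from these variables is published before $I$ ends. In particular, overloads are decided from the weights, not from the current samples.

An event is \emph{rare} if its probability is at most $(TL)^Ce^{-L/C}$ for a universal constant $C$. All counts and costs below are deterministically at most $(TL)^C$, and so are the numbers of possible chunks, monitors and slots. For large $C_0$, rare events thus contribute at most $T^{-2}$ to each expectation we consider. Also, the numbers of levels, degrees and grades are then at most $L/4$.

We use Freedman's inequality \cite{freedman}. If a martingale starts at zero, has increments at most $B$ in absolute value, and has total conditional variance at most $V$, then it ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Bx/3))$.

\subsection{Proof of Lemma~\ref{lem:spells}}

Let $\mathrm B(x,y)=x\log(x/y)-x+y\ge0$. Each entry of $p_t$ is a bounded positive martingale. For stopping times $s\le t$, optional stopping gives $\EE\,\mathrm B(p_t,p_s)=\EE[p_t\log p_t-p_s\log p_s]$ entry-wise. Hence, if each entry is given a sequence of non-overlapping intervals $[s,t]$ delimited by stopping times,
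\begin{equation}\label{eq:entropy}
\EE\sum_{i,j}\sum_{[s,t]}\mathrm B\big(p_t(i,j),p_s(i,j)\big)\le\EE\ip{p_{T+1}}{\log(p_{T+1}/p_1)}\le8N\log(2nT)\le NL .
\end{equation}

A spell ended by a move of $p_t$ satisfies $\mathrm B(p_t,p_s)\ge p_s/7\ge1/d$. These spells contribute at most $NL$ to $\cS$. A spell ended by its gaps satisfies $\Gamma/d\le\sum_tp_t(i,j)g_t(i,j)$, where the sum runs over the spell. These contribute at most $\cG/\Gamma$. The spells running at time $T+1$ contribute at most $2N$, by \eqref{eq:pq}. This proves the first claim.

The number of chunks for $(j,d)$ is at most one plus the number of their spells divided by $d$, which gives the second claim. Finally, the event that a spell of degree $d$ starts at time $s$ belongs to $\cF_s$, and on this event $\EE[A(i,j)\mid\cF_s]<16/d$. This gives the third claim. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

Fix $I$, and let $Y'=\gamma^{-1}\sum_tX_t$, where the sum runs over the rounds of $I$ in its fitting track. Apply Hoeffding's inequality to the schedule. Outside a rare event, $|Y'-Y_I|\le\gamma^{-1}\sqrt{Lw}$ in every entry. By \eqref{eq:grid}, some matrix $P_0$ in the fitting class is within $2\sqrt w$ of $Y_I$. Since $\sum q_I\le2N$, we get $\|Y'-P_0\|_I^2\lesssim\gamma^{-2}LNw$.

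Now condition on everything except the draws in these rounds. By $(\ast)$, this fixes $E_I$ and $q_I$, and $Z$ has conditional mean $Y'$ on $E_I$. Let $\ip\cdot\cdot_I$ be the inner product associated with $\|\cdot\|_I$. For $P$ in the class, $\ip{Z}{P-P_0}_I$ is a sum of at most $|I|$ independent terms
\[
\gamma^{-1}y_t\,(P-P_0)(i_t,J_t)\,\one\{(i_t,J_t)\in E_I\}.
\]
Each is at most $2w/\gamma$ in absolute value and has second moment at most $\gamma^{-2}\|P-P_0\|_I^2/N$. The class has at most $e^{rLN}$ elements. By Freedman's inequality and a union bound, outside a rare event all $P$ satisfy
\[
\ip{Z-Y'}{P-P_0}_I\lesssim\gamma^{-1}\big(\sqrt{rLNw}\,\|P-P_0\|_I+rLNw\big).
\]
The definition of $\widehat Y_I$ gives $\|\widehat Y_I-P_0\|_I^2\le2\ip{Z-P_0}{\widehat Y_I-P_0}_I$. Combining these three bounds yields $\|\widehat Y_I-P_0\|_I^2\lesssim\gamma^{-2}rLNw$, and hence $\|e_I\|_I^2\lesssim rL^5|I|$. The sum over a level is $\lesssim rL^5T\le\lambda^2N/(rL)$. \qed

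\subsection{Additional Lemmas}

\begin{lemma}\label{lem:good}
Outside a rare event, the following hold at all audited levels.
\begin{itemize}
\item[(a)] Every reading is within $\lambda$ of the corresponding entry of $Y_I$.
\item[(b)] Every request for a slot in Algorithm 1 is granted.
\item[(c)] For every chunk $\kappa$ in column $j$, at most $h_{\kappa,I}$ rows $i\in R_{\kappa,I}$ have $|e_I(i,j)|>3\lambda$.
\end{itemize}
Moreover, summing over the chunks existing at the start of $I$, with $d$ the degree of $\kappa$,
\begin{equation}\label{eq:census}
\EE\sum_\kappa\frac{h_{\kappa,I}}d\le\frac{2\,\EE\|e_I\|_I^2}{\lambda^2}+\frac{2L}K\sum_dn_d+T^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
(a) Condition on $\omega$, the past at the start of $I$, and the contents of the slots. For a given slot, sum the potential rewards of its arm over all rounds in which the slot is picked, whether or not the entry is open. Multiply by $K/\gamma$. This equals the reading whenever the reading is defined. It is a sum of independent terms with total mean $Y_I(i,j)$. Its variance is at most $Kw/\gamma=\lambda^2/L^2$. Each term is at most $K/\gamma\le\lambda/L^2$ in absolute value, because $w\ge\lambda$. Apply Freedman's inequality.

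(b) After step 2, every row carries weight at most $K/8$. So release slots always suffice. The number of private slots requested in a row is a sum of conditionally independent Bernoulli variables with mean at most $K/8$. It exceeds $K$ with probability at most $2^{-K}$.

(c) By $(\ast)$, given the past at the start of $I$, the census slots are independent of $E_I$ and $e_I$. A set of $s$ rows of $R_{\kappa,I}$ therefore holds arm $j$ in a $\mathrm{Binomial}(Ks,1/d)$ number of slots. This number is below $Ks/(2d)-L$ with probability at most $e^{-L}$. Apply this to the rows with error above $3\lambda$. Under (a), all their slots are counted in $c_{\kappa,I}$, which proves (c).

Under (a), only rows with error above $\lambda$ contribute to $c_{\kappa,I}$. Taking the binomial mean and using $\one\{|e_I|>\lambda\}\le e_I^2/\lambda^2$ gives \eqref{eq:census}.
\end{proof}

The state of a monitor is correlated with the true gaps, even given the record. To bound its cost, we need the following high-probability statement.

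\begin{lemma}[True gaps of a chunk]\label{lem:gaps}
Fix a level and a chunk $\kappa$ of degree $d$ in column $j$. Let $R_t$ be the set of rows whose entry in column $j$ is open at time $t$ and has its spell in $\kappa$. Let $\delta_t^\kappa=d^{-1}\sum_{i\in R_t}\Delta_t(i,j)$. Outside a rare event, the sum of $\delta_t^\kappa$ over every time interval is at most $3\Gamma$.
\end{lemma}

\begin{proof}
The set $R_t$ is $\cF_t$-measurable and has at most $d$ elements. If round $t$ is in the fitting track of level $0$ and $i_t\in R_t$, define
\[
\hat\delta_t=\frac{y_t}\gamma\left(\frac{\one\{J_t=\bot\}}{d\,\big(1-\sum_{j'}q_t(i_t,j')\big)}-\one\{J_t=j\}\right).
\]
Otherwise, let $\hat\delta_t=0$. Given $\omega$ and the entire past, $\hat\delta_t$ has mean $\delta_t^\kappa$ and second moment at most $2/(\gamma N)$. Also $|\hat\delta_t|\le1/\gamma$.

Level $0$ publishes its data at once, so $\hat\delta_t$ is $\cF_{t+1}$-measurable. Its mean given $\cF_t$ is $\bar\delta_t=d^{-1}\sum_{i\in R_t}g_t(i,j)$. Apply Freedman's inequality in both filtrations. Outside a rare event, all partial sums of $\hat\delta_t-\delta_t^\kappa$ and of $\hat\delta_t-\bar\delta_t$ are at most $\lambda$ in absolute value. The $\bar\delta_t$ are nonnegative and sum to at most $2\Gamma$, since $\kappa$ has at most $d$ spells. The claim follows from $2\Gamma+4\lambda\le3\Gamma$.
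\end{proof}

\section{Proof of Theorem~\ref{thm:audit}: Audit Guarantees}\label{app:audit}

At a level that is not audited, $|e_I|\le2w\le\Lambda$, so (i) is trivial. In Steps 1--5, we fix one auditor $(k,d)$. Let $\Ngen$ and $\Nov$ be the expected numbers of its generations and overloads. Let $W$ be the expected sum of the initial weights of its switched-on monitors, plus the expected number of promotions. Put
\[
Q=r^2L^2N/b=L^2NK_0/d .
\]
Since $d<16NT$, we have $Q\ge1/T$, so $Q$ absorbs the contributions of rare events.

\paragraph{Step 1: There are few corrections.} Assume (a)--(c) of Lemma~\ref{lem:good}. Every correction for a chunk in column $j$ is then valid with $v=v_{I,j}$. Indeed, the error in \eqref{eq:grid} is at most $\lambda$. So (c) gives (V1), and (a) gives (V2). A discrepancy above $x_0+\lambda$ implies $|e_I(i,j)|>x_0$, which gives (V3). By Theorem~\ref{thm:flag}, the expected number of corrections is at most $2Q$.

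\paragraph{Step 2: The record reveals little about the monitors.} Label each possible chunk by its column and its position in the list. Label each possible generation by its chunk and starting window. For each possible monitor $\mu$ of this auditor, let $\Theta_\mu$ consist of its switch and its samples for all windows. These variables are independent. Write $\Theta=(\Theta_\mu)_\mu$.

Let $\Xi$ consist of $\omega$ and all random ingredients other than $\Theta$ and the draws in this auditor's two tracks. Then $\Xi$ is independent of $\Theta$. Let $\cH$ consist of $\Xi$, this auditor's announcements, and its published readings. By induction on time, $\cH$ determines the whole record. It therefore determines the errors, the final flags, and the windows served by each generation. We claim that
\begin{equation}\label{eq:information}
\MI(\Theta;\cH)\lesssim L(Q+\Nov).
\end{equation}

Reveal $\Xi$ first, and then the announcements in order, each followed by its batch of readings if there is one. Apply the chain rule. We show that the batches contribute nothing.

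Fix a window. Condition on $\Xi$, $\Theta$, all draws in the private track, and the draws in the release track in earlier windows. This fixes the contents of the release slots. For each row, slot and arm, consider the reading that the slot would produce if it held that arm. The joint law of this table is determined by $\Xi$, and is invariant under permuting the slots of any row. Step 4 of Algorithm 1 inspects the table adaptively. It never uses a slot twice, and it chooses the next slots using only values already inspected. By the invariance, the conditional law of the next batch depends only on $\Xi$, on the rows and arms inspected, and on the values already published. All of these have already been revealed. Hence the batch is conditionally independent of $\Theta$.

The other terms of the chain rule sum to at most the entropy of the list of announcements. Each announcement has at most $T^C$ possible values, for a universal $C$. Compare with a random list that continues with probability $T^{-3}$ at each step and has uniform symbols. This bounds the entropy by $L$ times the expected length, plus $T^{-2}$. By Step 1, the expected length is at most $2Q+\Nov$, which proves \eqref{eq:information}.

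\paragraph{Step 3: The monitors are a representative sample.} Let $f_\mu(\cH,\Theta_\mu)\in\{0,1\}$ be any functions. Let $\bar f_\mu(\cH)$ be the mean of $f_\mu$ when $\Theta_\mu$ is replaced by an independent copy. Then
\begin{equation}\label{eq:transfer}
\EE\sum_\mu f_\mu\le2\,\EE\sum_\mu\bar f_\mu+2\MI(\Theta;\cH),\qquad
\EE\sum_\mu\bar f_\mu\le2\,\EE\sum_\mu f_\mu+2\MI(\Theta;\cH).
\end{equation}
To see this, recall the Donsker--Varadhan inequality
\[
\EE\,\Phi(\cH,\Theta)\le\MI(\Theta;\cH)+\log\EE\,e^{\Phi(\cH,\Theta')},
\]
where $\Theta'$ is a copy of $\Theta$ independent of $\cH$. For $\Phi=s\sum_\mu f_\mu-(e^s-1)\sum_\mu\bar f_\mu$, the last term is nonpositive by independence across $\mu$. Take $s=1$ and $s=-1$.

For a generation of a chunk $\kappa$ in column $j$, and a window $I$ that it serves, let
\[
D_I(x)=\{i\in R_{\kappa,I}\setminus F_{\kappa,I}:|e_I(i,j)|>x\}.
\]
For a monitor $\mu$ of grade $l$ in this generation, let $H_\mu(x)$ count the served windows in which its sample meets $D_I(x)$. Define
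\[
f_\mu=\one\{\mu\text{ is on},\ l\ge1,\ H_\mu(x_l)\ge l\},\qquad
f'_\mu=\one\{\mu\text{ is on},\ H_\mu(x_{l+1})\ge l+1\}.
\]
Both are zero for generations that never start. Under (a) and (b) of Lemma~\ref{lem:good}, two implications hold.
\begin{itemize}
\item \emph{If $\mu$ is promoted, then $f_\mu=1$.} Each increase of its counter requires a sampled, unflagged row with error above $x_l$.
\item \emph{If $f'_\mu=1$, then $\mu$ makes a correction.} An error above $x_{l+1}$ produces a discrepancy above $x_l+\lambda$. So $\mu$ has stopped watching after the first $l$ windows counted by $H_\mu(x_{l+1})$. In the next such window, a row with error above $x_{l+1}$ is still unflagged when step 4 ends. This is possible only if $\mu$ has been removed by a correction.
\end{itemize}
Furthermore, $\sum_\mu\bar f_\mu\le2\sum_\mu\bar f'_\mu$. Indeed, $f$ at grade $l+1$ and $f'$ at grade $l$ impose the same condition. Grade $l+1$ has twice as many monitors, and its samples are stochastically smaller.

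Let $\Psi=\EE\sum_\mu\bar f'_\mu$. Apply the second inequality of \eqref{eq:transfer} to $f'$, and then the first to $f$. With Step 1 and \eqref{eq:information}, we obtain
\begin{equation}\label{eq:promotions}
\Psi\lesssim L(Q+\Nov),\qquad\EE[\text{number of promotions}]\lesssim L(Q+\Nov).
\end{equation}

\paragraph{Step 4: There are few overloads.} By \eqref{eq:pq}, a row has at most $d$ running spells of degree $d$. Hence $\Ngen\le n_d+d\Nov$. Each overload permanently removes weight more than $K/8$, so $\Nov\le8W/K$.

The decision to start a generation is independent of its switches. Each grade thus contributes expected initial weight $K_0/d$ per generation. With \eqref{eq:promotions},
\[
W\lesssim\frac{LK_0}d\Ngen+L(Q+\Nov)\lesssim\frac{LK_0}dn_d+LQ+LK_0\Nov .
\]
The last term is at most $8W/L$, and can be absorbed on the left when $C_0$ is large. Substituting back gives
\begin{equation}\label{eq:counts}
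\frac{dW}{K_0}\lesssim Ln_d+L^3N,\qquad\Ngen\lesssim n_d+LN,\qquad\frac{d\Psi}{K_0}\lesssim n_d+L^3N .
\end{equation}

\paragraph{Step 5: Unflagged errors.} Fix a generation. Let $\alpha$ be the sum of $A(i,j)$ over the spells of its chunk that span at least one window it serves. Consider one such spell, and the last round $t$ of the first served window that it spans. The event defining $t$ belongs to $\cF_t$, since overloads are published after the first round and audited windows have at least two rounds. On this event, $\EE[A(i,j)\mid\cF_t]\le32/d$. A chunk has at most $d$ spells, so the expected sum of $\alpha$ over all generations is at most $32\Ngen$.

With sums over the served windows, put $\nu_l=\sum_I\min(2^{-l}|D_I(\Lambda)|,1)$. Let $l$ be the least grade with $\nu_l\le L$. It exists because $\nu_{l_*}\le1$. Since $A\le2$,
\begin{equation}\label{eq:missed}
\sum_I\sum_{i\in D_I(\Lambda)}A(i,j)\le\sum_I\min(2|D_I(\Lambda)|,\alpha)\le L(\alpha+2^{l+1}).
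\end{equation}

Suppose $l\ge1$. An independent sample of grade $l-1$ meets $D_I(\Lambda)$ with probability at least $\frac12\min(2^{1-l}|D_I(\Lambda)|,1)$, independently across windows. The number of such windows has mean above $L/2$. By Chebyshev's inequality, it is at least $L/4\ge l$ with probability at least $1/2$. As $x_l\le\Lambda$, each of the $2^{l-1}K_0$ monitors of grade $l-1$ has $\bar f'_\mu\ge1/(2d)$.

In all cases, therefore, $2^{l+1}\le2+(8d/K_0)\sum_\mu\bar f'_\mu$, where the sum runs over this generation. Summing \eqref{eq:missed} over generations and using \eqref{eq:counts}, the expected $A$-mass of unflagged errors above $\Lambda$ is
\begin{equation}\label{eq:unflagged}
\lesssim L\,(\Ngen+d\Psi/K_0)\lesssim Ln_d+L^4N .
\end{equation}

\paragraph{Step 6: Flagged errors, and proof of (i).} If $I$ ends in round $t$, its final flags and $\chi_I$ are $\cF_{t+1}$-measurable. Where $\chi_I=1$, we have $p_{t+1}\le32q_I$. So the expected $A$-mass of flagged entries with $\chi_I=1$ is at most $32\,\EE\sum_\kappa|F_{\kappa,I}|/d$.

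A chunk not served in $I$ contributes at most one to this sum, and its generation was terminated in $I$. Over all windows, these terms total at most $\Ngen$ for each degree. For a served chunk, $|F_{\kappa,I}|\le2rL(h_{\kappa,I}+b)$. There are $K_0/r^3$ windows. By \eqref{eq:census} and Lemma~\ref{lem:fit}, the served chunks of all degrees contribute
\[
\lesssim rL\left(\frac N{rL}+\frac{K_0}{r^3}\Big(\frac LK+\frac{r^2}{K_0}\Big)\sum_dn_d+\frac1T\right)\lesssim LN+L\sum_dn_d .
\]
Add the bounds on $\Ngen$ and \eqref{eq:unflagged} over the degrees, and use $\sum_dn_d\le NL+\cS$. This proves (i).

\paragraph{Step 7: Proof of (ii).} The expected cost of a fitting round is $\EE\ip{q_t}{\Delta_t}=\EE\ip{q_t}{g_t}$. By $(\ast)$, the same formula holds for a census round, restricted to open entries. By \eqref{eq:pq}, all these rounds together cost at most $\cG/4$.

Consider the private track of an auditor. By $(\ast)$, the current samples are independent of $\omega$, $\cF_t$ and the current weights. Up to the rare event that slots run out, its expected cost in round $t$ is therefore
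\[
\frac{\gamma d}K\,\EE\sum_\mu(\text{weight of }\mu\text{ in round }t)\,\delta_t^{\kappa(\mu)},
\]
where the sum runs over the monitors then watching or scanning, and $\kappa(\mu)$ is the chunk of $\mu$. The release track obeys the same formula, with scanning monitors only.

Each monitor watches during at most one time interval and scans during at most one. By Lemma~\ref{lem:gaps} and \eqref{eq:counts}, the auditor costs
\[
\lesssim\frac{\gamma d}K\,\Gamma W+T^{-2}\lesssim\gamma\Gamma\,(n_d/L+LN).
\]
Sum over at most $L$ levels and $L$ degrees, and use $\gamma=L^{-2}$ and Lemma~\ref{lem:spells}. The result is $\lesssim\Gamma(\cS/L^2+LN)$. \qed

\section{Proofs of Results from Section~\ref{sec:regret}}\label{app:regret}

\subsection{Proof of Proposition~\ref{prop:telescope}}

For a window $I$ with last round $t$, write $\cF_I=\cF_{t+1}$ and $p_I=p_{t+1}$. Define
\[
U_I=\chi_I\clip_\Lambda(e_I),\qquad\psi_I=\EE\ip{A-p_I}{U_I}.
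\]
We use three facts. First, $\EE\ip{A-p_I}P=0$ for every bounded $\cF_I$-measurable matrix $P$. Second, for $x,y>0$ and $|z|\le\Lambda$,
\begin{equation}\label{eq:young}
(x-y)z\le\Lambda\,\mathrm B(x,y)+yz^2/\Lambda .
\end{equation}
This follows from $xs\le\mathrm B(x,y)+y(e^s-1)$ with $s=z/\Lambda$. Third, $\chi_I(i,j)=0$ means that a spell starts immediately after some round of $I$. So by Lemma~\ref{lem:spells}, over the windows of one level,
\begin{equation}\label{eq:breaks}
\sum_I\EE\ip{A+p_I}{1-\chi_I}=2\sum_I\EE\ip A{1-\chi_I}\le32\cS .
\end{equation}

\paragraph{Step 1: Single rounds.} For $I=\{t\}$, clipping has no effect, and $\chi_I\widehat Y_I$ is $\cF_I$-measurable. Hence
\[
\EE\ip{A-p_t}{X_t}=\psi_I+\EE\ip{A-p_I}{(1-\chi_I)X_t}+\EE\ip{p_{t+1}-p_t}{X_t}.
\]
Sum over $t$. The second terms total at most $32\cS$, by \eqref{eq:breaks}. The third terms total at most $\Lambda NL+2T/(N\Lambda)\lesssim\Lambda NL$, by \eqref{eq:young} and \eqref{eq:entropy}.

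\paragraph{Step 2: Merging two windows.} Let $I$ have first half $I'$ and second half $I''$. Since $p_{I''}=p_I$,
\begin{equation}\label{eq:merge}
\psi_{I'}+\psi_{I''}-\psi_I=\EE\ip{p_I-p_{I'}}{U_{I'}}+\EE\ip{A-p_I}{U_{I'}+U_{I''}-U_I}.
\end{equation}
By \eqref{eq:young} and \eqref{eq:pq}, the first term is at most $\Lambda\,\EE\sum_{i,j}\mathrm B(p_I,p_{I'})+32\,\EE\|e_{I'}\|_{I'}^2/\Lambda$. By \eqref{eq:entropy} and Lemma~\ref{lem:fit}, its sum over a level is $\lesssim\Lambda NL$.

In the second term, we may subtract the $\cF_I$-measurable matrix
\[
P=\chi_I\clip_{3\Lambda}\big(\widehat Y_I-\widehat Y_{I'}-\widehat Y_{I''}\big).
\]
Consider an entry where $\chi_I=1$ and none of $|e_I|,|e_{I'}|,|e_{I''}|$ exceeds $\Lambda$. There $U_{I'}+U_{I''}-U_I=P$, because $Y_I=Y_{I'}+Y_{I''}$. Elsewhere the difference is at most $6\Lambda$ in absolute value. The second term of \eqref{eq:merge} is thus at most
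\[
6\Lambda\,\EE\Big\langle A+p_I,\ (1-\chi_I)+\chi_I\sum_{J\in\{I,I',I''\}}\one\{|e_J|>\Lambda\}\Big\rangle .
\]
The part with $1-\chi_I$ is bounded by \eqref{eq:breaks}. For each $J$, \eqref{eq:pq} gives
\[
\ip{p_I}{\chi_I\one\{|e_J|>\Lambda\}}\le32\|e_J\|_J^2/\Lambda^2,
\]
to which Lemma~\ref{lem:fit} applies. Since $\chi_I\le\chi_J$, the remaining part, involving $A$, is bounded by Theorem~\ref{thm:audit}(i). The sum of \eqref{eq:merge} over one level is therefore $\lesssim\Lambda(L\cS+L^5N)$.

\paragraph{Step 3: Summing over levels.} The sum of the left side of \eqref{eq:merge} over all windows of length at least two is $\sum_t\psi_{\{t\}}-\psi_{[T]}$. Also $\psi_{[T]}\le16\Lambda N$. There are at most $L$ levels, so Steps 1 and 2 give the claim. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We first recall the unstructured bound. Let $\tau=T/m\ge n$ and $\varepsilon=\frac18\sqrt{n/\tau}$. Draw $a\in[n]^m$ uniformly, and let rewards be signs with mean $\varepsilon\one\{j=a_i\}$. Let the contexts be uniform, or occur in $m$ consecutive blocks of equal length. The number $T_i$ of visits to $i$ has mean $\tau$, and $\EE T_i^{3/2}\le2\tau^{3/2}$.

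Condition on the contexts and on all coordinates of $a$ except $a_i$. Let $T_{ij}$ count the pulls of $j$ in context $i$. Let $\PP_j$ be the law when $a_i=j$, and let $\PP_0$ be the law when row $i$ is zero. The relative entropy of $\PP_0$ with respect to $\PP_j$ is at most $\varepsilon^2\EE_0T_{ij}$. Pinsker's and Jensen's inequalities give
\[
\frac1n\sum_j\EE_jT_{ij}\le\frac{T_i}n+\frac{\varepsilon T_i^{3/2}}{\sqrt{2n}} .
\]
The right side has expectation at most $3\tau/4$. The average regret is thus at least $m\varepsilon\tau/4=\sqrt{mnT}/32$.

For (i), apply this bound with a single row repeated $m$ times, and also with two columns, the second repeated $n-1$ times. These instances have rank at most two. They give $\sqrt{nT}/32$ and $\sqrt{2mT}/32$, respectively.

For (ii), let $M_t(i,j)=\eta_ts_t(a_i)s_t(j)$ with no noise. Here the $s_t(j)$ are independent uniform signs, and the $\eta_t$ are independent signs with mean $\varepsilon$. Every $M_t$ has rank one. The law of the observations and the average regret against $a$ are those of the unstructured problem. So some realization of the matrices attains the bound.

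For (iii), present the contexts in blocks. During block $i$, let every row of $M_t$ equal $(\varepsilon\one\{j=a_i\})_j$. All columns are then multiples of the all-ones vector, and the learner again faces the unstructured problem. \qed

\end{document}
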